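# A Finite-Sample Proof of Variance Reduction for Rao-Blackwellized Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Xu and Eun showed that, for an ergodic, reversible random walk on a finite graph, the Rao-Blackwellized ratio estimator is asymptotically unbiased and lowers the asymptotic variance by an explicit nonnegative amount. We give a simpler proof of this theorem at full strength. The arguments known to us first represent the asymptotic variance through an autocovariance series, the spectrum, or the Poisson equation. Our comparison needs no such representation. We regroup one finite sum and take a difference of squares, obtaining an exact variance identity for every sample size of a stationary, reversible chain. The theorem follows from this identity and the standard limit theorems. The same regrouping gives the variance when Rao-Blackwellization is applied independently at each step with a constant probability.**

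## I. Introduction

A random walk on a large network can estimate the average of a target function $f$ over the nodes using only local queries. If the walk can also inspect the neighbors of its current node, it may record the expected next value $\mathbf Pf$ in place of $f$. This replacement is a form of *Rao-Blackwellization*. For independent samples, its benefit is immediate from the conditional variance formula. For a random walk, it also changes the correlation between every pair of samples, so a further argument is needed.

McKeague and Wefelmeyer [3] proved that the replacement cannot increase the asymptotic variance of a sample mean along a suitably ergodic, reversible chain. Lee, Xu and Eun [1], [2] extended this to the *ratio* estimators that graph sampling requires when the stationary distribution is not uniform. That extension [1, Theorem 2] is their main result. In related work, Dellaportas and Kontoyiannis [4] studied control variates of the form $g-\mathbf Pg$ for reversible chains, and Berg, Zhu and Clayton [5] treated Rao-Blackwellization as a control variate method for deterministic sweeps. Recently, Azaïs, Henry and Péchoux [6] studied the same replacement for estimating the whole stationary distribution, including for non-reversible chains.

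In this paper, we prove the main result of [1] under its original assumptions (a finite, ergodic, reversible chain), without evaluating either of the two variances being compared. The proof rests on one observation about a stationary, reversible path. Add up a function $g$ over all its points, and subtract $\mathbf Pg$ over its interior points. Given the state at *any one* point, the result has conditional mean $g+\mathbf Pg$ at that state. The amount of variance reduction then follows from $a^2-b^2=(a+b)(a-b)$.

Two earlier ideas are close to this observation. The use of forward and backward martingale increments of a reversible process goes back to Lyons and Zheng [7]; see [8] for Markov chains. A limiting, covariance form of the observation underlies [4], where it is derived from the Poisson equation. Our contribution is the direct finite-sample proof. The asymptotic statements below are those of [1] and [3].

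## II. Preliminaries

We fix notation, state the textbook results that we use, and review the existing routes to the theorem.

### A. Markov Chain Background

Let $\{X_t\}_{t\ge0}$ be a Markov chain on $\mathcal N=\{1,\dots,n\}$ with transition matrix $\mathbf P$ and stationary distribution $\boldsymbol\pi$. For $g:\mathcal N\to\mathbb R$, write

$$
\mathbf Pg(i)=\sum_{j\in\mathcal N}P(i,j)g(j),\qquad \hat\mu_t(g)=\frac1t\sum_{k=1}^t g(X_k).
$$

The subscript $\boldsymbol\pi$ indicates that $X_0\sim\boldsymbol\pi$. We abbreviate $\mathrm{Var}_{\boldsymbol\pi}[g(X_0)]$ to $\mathrm{Var}_{\boldsymbol\pi}(g)$, and likewise for means and covariances.

Suppose that the chain is *ergodic*, i.e., irreducible and aperiodic. Then the *asymptotic variance*

$$
\sigma^2(g,\mathbf P)=\lim_{t\to\infty}t\,\mathrm{Var}_{\boldsymbol\pi}[\hat\mu_t(g)] \tag{1}
$$

exists and is finite. For every initial distribution, the ergodic theorem and the central limit theorem [9, Ch. 17] give

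$$
\hat\mu_t(g)\to\mathbb E_{\boldsymbol\pi}(g)\ \text{ a.s.},\qquad
\sqrt t\,\big(\hat\mu_t(g)-\mathbb E_{\boldsymbol\pi}(g)\big)\xrightarrow{d}N\big(0,\sigma^2(g,\mathbf P)\big), \tag{2}
$$

where $N(0,0)$ is a point mass. These facts do not involve reversibility and make no comparison between estimators. For a ratio estimator, the asymptotic variance is the variance of its normal limit; see also Remark 1.

The chain is *reversible* if $\pi(i)P(i,j)=\pi(j)P(j,i)$ for all $i,j$. The path probability $\pi(i_0)P(i_0,i_1)\cdots P(i_{m-1},i_m)$ is then unchanged when the path is reversed. Hence the stationary chain, read in either direction from any fixed time, is a Markov chain with transition matrix $\mathbf P$.

### B. Existing Routes to Variance Reduction

The shortest earlier argument that we know uses the tools set out in [1]. Put $\gamma_k(g)=\mathrm{Cov}_{\boldsymbol\pi}[g(X_0),g(X_k)]$. Starting from (1), one proceeds as follows.

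1. Expand the variance of the sum into autocovariances.
2. Use geometric convergence to stationarity to show that they are summable.
3. Pass to the limit to obtain $\sigma^2=\gamma_0+2\sum_{k\ge1}\gamma_k$.
4. Use self-adjointness to get $\gamma_k(\mathbf Pg)=\gamma_{k+2}(g)$, and subtract the two series.
5. Recognize the remainder $\gamma_0+2\gamma_1+\gamma_2$ as $\mathrm{Var}_{\boldsymbol\pi}(g+\mathbf Pg)$.

Alternatively, one can use the spectral formula for $\sigma^2$, derived in [10], or its expression through the Poisson equation, as in [4]. Each calculation is short once its formula for $\sigma^2$ is granted. Our simplification is to remove the need for any such formula. The comparison is with these three routes; we have not examined the proofs printed in [2] and [3].

## III. Rao-Blackwellization via a Finite-Sample Identity

### A. Sample Means

The following lemma contains the whole variance comparison. It does not assume ergodicity.

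**Lemma 1:** Let the chain be stationary and reversible. For any $g$ and $t\ge1$, put

$$
A=\sum_{j=0}^{t+1}g(X_j),\qquad B=\sum_{j=1}^{t}\mathbf Pg(X_j).
$$

Then

$$
\mathbb E[A-B\mid X_k]=(g+\mathbf Pg)(X_k),\qquad 0\le k\le t+1, \tag{3}
$$

and consequently

$$
\mathrm{Var}[A]-\mathrm{Var}[B]=t\,\mathrm{Var}_{\boldsymbol\pi}(g+\mathbf Pg)+2\,\mathrm{Cov}_{\boldsymbol\pi}(g,\,g+\mathbf Pg). \tag{4}
$$

*Proof:* Moving outward from time $k$, pair each value of $g$ with its prediction from one step nearer to $k$:

$$
A-B=(g+\mathbf Pg)(X_k)+\sum_{j=k}^{t}\big[g(X_{j+1})-\mathbf Pg(X_j)\big]+\sum_{j=1}^{k}\big[g(X_{j-1})-\mathbf Pg(X_j)\big].
$$

Empty sums are zero. The chain moves according to $\mathbf P$ in both directions from time $k$, so every bracket has conditional mean zero given $X_k$. This proves (3).

By (3), $\mathrm{Cov}[\phi(X_k),A-B]=\mathrm{Cov}_{\boldsymbol\pi}(\phi,g+\mathbf Pg)$ for every function $\phi$. Applying this to each term of $A+B$ gives

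$$
\mathrm{Var}[A]-\mathrm{Var}[B]=\mathrm{Cov}[A+B,A-B]=\mathrm{Cov}_{\boldsymbol\pi}\big((t+2)g+t\,\mathbf Pg,\ g+\mathbf Pg\big),
$$

which is (4). ∎

We immediately recover the result of [3] as it is stated in [1, Theorem 1].

**Theorem 1:** For a finite, ergodic, reversible chain and any $g$,

$$
\sigma^2(g,\mathbf P)-\sigma^2(\mathbf Pg,\mathbf P)=\mathrm{Var}_{\boldsymbol\pi}(g+\mathbf Pg).
$$

*Proof:* Divide (4) by $t$, let $t\to\infty$, and use (1). ∎

### B. Ratio Estimators

The target of graph sampling is the uniform average $\mathbb E_{\boldsymbol u}(f)=\frac1n\sum_i f(i)$, while $\boldsymbol\pi$ may be non-uniform. Fix $c>0$ and set

$$
w(i)=\frac{c}{\pi(i)},\qquad \psi=wf,\qquad h=\frac{\psi-w\,\mathbb E_{\boldsymbol u}(f)}{cn}.
$$

The usual ratio estimator is $\hat\mu_t(\psi)/\hat\mu_t(w)$, and its Rao-Blackwellized version is $\hat\mu_t(\mathbf P\psi)/\hat\mu_t(\mathbf Pw)$. Denote their asymptotic variances by $\sigma^2_{\boldsymbol w}(f,\mathbf P)$ and $\sigma^2_{\boldsymbol w}(\mathbf Pf,\mathbf P)$. We now prove the main result of [1].

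**Theorem 2:** Consider a finite, ergodic, reversible chain with any initial distribution. For any $f$ and $c>0$, both estimators converge almost surely to $\mathbb E_{\boldsymbol u}(f)$ and are asymptotically normal, with

$$
\sigma^2_{\boldsymbol w}(f,\mathbf P)-\sigma^2_{\boldsymbol w}(\mathbf Pf,\mathbf P)=\mathrm{Var}_{\boldsymbol\pi}[h(X_0)+\mathbf Ph(X_0)]\ge0 .
$$

*Proof:* Let $\mathbf Q$ be either the identity matrix or $\mathbf P$. By linearity,

$$
\frac{\hat\mu_t(\mathbf Q\psi)}{\hat\mu_t(\mathbf Qw)}-\mathbb E_{\boldsymbol u}(f)=\frac{cn}{\hat\mu_t(\mathbf Qw)}\cdot\hat\mu_t(\mathbf Qh). \tag{5}
$$

Since $\boldsymbol\pi\mathbf Q=\boldsymbol\pi$, we have $\mathbb E_{\boldsymbol\pi}(\mathbf Qw)=cn$ and $\mathbb E_{\boldsymbol\pi}(\mathbf Qh)=0$. By (2), the two factors on the right tend almost surely to $1$ and $0$. By (2) and Slutsky's theorem, $\sqrt t$ times (5) converges in distribution to $N(0,\sigma^2(\mathbf Qh,\mathbf P))$. Now apply Theorem 1 with $g=h$. ∎

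This completes the proof of the main theorem. The rest of the paper is not needed for it.

### C. Remarks on the Proof

*Remark 1 (moments):* Theorem 2 also holds if asymptotic unbiasedness and asymptotic variance are defined through the estimator's mean and $t$ times its variance. Put $Z_t=\sqrt t\,\hat\mu_t(\mathbf Qh)$. Under stationarity, (1) and (2) say that $Z_t^2$ converges in distribution and that its mean converges to the mean of the limit. Hence $\{Z_t^2\}$ is uniformly integrable. This persists for any initial distribution, since the path law then has density at most $1/\min_i\pi(i)$ with respect to the stationary one. The first factor in (5) lies in $(0,n]$, because $w\ge c$. Thus the first two moments of $\sqrt t$ times (5) converge to those of its normal limit.

*Remark 2 (the cited limit theorems):* The autocovariance series is not needed to establish (1) or the central limit theorem either. We recall the classical martingale argument [9, Sec. 17.4]. By irreducibility, the kernel of $\mathbf I-\mathbf P$ consists of the constants, so every $\phi$ with $\mathbb E_{\boldsymbol\pi}(\phi)=0$ has the form $g-\mathbf Pg$. Then $\sum_{j=1}^t\phi(X_j)$ differs by a bounded amount from the martingale $\sum_{j=1}^t[g(X_{j+1})-\mathbf Pg(X_j)]$. The stationary variance of this martingale is $ts^2$ for a constant $s^2$, which gives (1). Its increments are bounded, and their conditional variances average to $s^2$ by the ergodic theorem, so the martingale central limit theorem applies.

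*Remark 3 (why $B$ omits the endpoints):* The weight of a time point in $B$ is its degree in the path minus one. Indeed, Lemma 1 holds on any tree with $t+2$ vertices. Draw the state of a root from $\boldsymbol\pi$, and let each child independently take one $\mathbf P$-step from its parent. By reversibility, the joint law does not depend on the root. Put

$$
A=\sum_v g(X_v),\qquad B=\sum_v(\deg v-1)\,\mathbf Pg(X_v).
$$

Rooting the tree at $k$ and writing $p(v)$ for the parent of $v$, we have

$$
A-B=(g+\mathbf Pg)(X_k)+\sum_{v\ne k}\big[g(X_v)-\mathbf Pg(X_{p(v)})\big].
$$

This gives (3), and (4) follows because $\sum_v(\deg v-1)=t$. When $\mathbf Pg=\lambda g$, the weights $1-\lambda(\deg v-1)$ in $A-B$ are, up to scale, the generalized least squares weights of Roch and Rohe [11] for respondent-driven sampling.

## IV. Partial Neighborhood Exploration

To limit the cost of inspecting neighbors, [1] also considers Rao-Blackwellizing only some of the samples. We show that Lemma 1 covers this case.

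### A. Sampling Model

Fix $q\in[0,1]$, and let $\{Y_k\}$ be i.i.d. Bernoulli($q$) variables, independent of the chain. Define

$$
\hat\mu_t(g,q)=\frac1t\sum_{k=1}^t\big[(1-Y_k)\,g(X_k)+Y_k\,\mathbf Pg(X_k)\big].
$$

### B. Unbiasedness and Variance

The next statement combines Theorems 4 and 5 of [1].

**Theorem 3:** Consider a finite, ergodic, reversible chain with any initial distribution. For any $g$ and constant $q\in[0,1]$, $\hat\mu_t(g,q)$ converges almost surely to $\mathbb E_{\boldsymbol\pi}(g)$, with asymptotic variance

$$
(1-q)\,\sigma^2(g,\mathbf P)+q\,\sigma^2(\mathbf Pg,\mathbf P)-2q(1-q)\big[\gamma_1(g)-\gamma_2(g)\big]. \tag{6}
$$

The ratio $\hat\mu_t(\psi,q)/\hat\mu_t(w,q)$ converges almost surely to $\mathbb E_{\boldsymbol u}(f)$, and its asymptotic variance is (6) with $g=h$.

*Proof:* The cases $q=0,1$ follow from (2) and (5), so let $0<q<1$. Then $\{(X_k,Y_k)\}$ is a finite ergodic chain, and each summand has stationary mean $\mathbb E_{\boldsymbol\pi}(g)$. Thus (1) and (2) apply to this chain, and we may compute the variance under stationarity.

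Take $A$ and $B$ as in Lemma 1. Conditioning on the path $\{X_k\}$ gives

$$
\mathrm{Var}[t\hat\mu_t(g,q)]=\mathrm{Var}[(1-q)A+qB]+tq(1-q)\,\mathrm{Var}_{\boldsymbol\pi}(g-\mathbf Pg)+O(\sqrt t).
$$

The error comes from adding the two bounded end terms of $A$ to a sum whose standard deviation is $O(\sqrt t)$. Next,

$$
\mathrm{Var}[(1-q)A+qB]=(1-q)\mathrm{Var}[A]+q\,\mathrm{Var}[B]-q(1-q)\mathrm{Var}[A-B],
$$

and (3) gives $\mathrm{Var}[A-B]=t\,\mathrm{Cov}_{\boldsymbol\pi}(g-\mathbf Pg,g+\mathbf Pg)+O(1)$. Dividing by $t$ and letting $t\to\infty$, we obtain the first two terms of (6), plus $q(1-q)$ times

$$
\mathrm{Var}_{\boldsymbol\pi}(g-\mathbf Pg)-\mathrm{Cov}_{\boldsymbol\pi}(g-\mathbf Pg,g+\mathbf Pg)=-2\big[\mathrm{Cov}_{\boldsymbol\pi}(g,\mathbf Pg)-\mathrm{Var}_{\boldsymbol\pi}(\mathbf Pg)\big].
$$

Here $\mathrm{Cov}_{\boldsymbol\pi}(g,\mathbf Pg)=\gamma_1(g)$. Also $\mathrm{Var}_{\boldsymbol\pi}(\mathbf Pg)=\gamma_2(g)$, because $X_0$ and $X_2$ are conditionally independent given $X_1$, each with law $P(X_1,\cdot)$. This proves (6).

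Finally, $\hat\mu_t(g,q)$ is linear in $g$, so the error of the ratio equals $cn\,\hat\mu_t(h,q)/\hat\mu_t(w,q)$. Since $\hat\mu_t(w,q)\to cn$ and $\hat\mu_t(h,q)\to0$ almost surely, the ratio converges. Slutsky's theorem gives its asymptotic variance. ∎

## V. Conclusion

We have proved the main theorem of Lee, Xu and Eun for all finite, ergodic, reversible chains, including the exact amount of variance reduction. The comparison consists of regrouping a finite sum and taking a difference of squares. It is exact at every sample size under stationarity, and ergodicity enters only through the standard limit theorems.
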